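# Uniform boundedness of Lagrange multipliers in convex vector optimization problems with differentiable conic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**
This paper studies finite-dimensional convex vector optimization problems with a constraint $G(x)\cap -S\neq\emptyset$, where $G(x)=\{g(x,u):u\in U\}$, the map $g$ is differentiable and $S$-convex, and $U$ is a polytope. It determines the cones for which the existence of Lagrange multipliers for all linear objectives forces a linear error bound on bounded sets. For single-valued $G$, the closed cone constraint qualification, Abadie's condition at all feasible points, the error bound and a uniform bound on multipliers are equivalent whenever $S$ has a geometric property called the angle gap property. This property is also necessary if one scalar inequality may be added to the system. It holds for all finite products of semidefinite, second-order, exponential and copositive cones, and it fails for the cone of nonnegative quartics. For set-valued $G$, with three added inequalities allowed, the corresponding cones are exactly the polyhedral ones. Consequences are given for the multipliers of approximate weak Pareto optimal solutions and for the growth of sequential multipliers.

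**Keywords** Convex vector optimization problems with set-valued maps · Closed cone constraint qualification · Error bounds · Sequential Lagrange multiplier conditions · Amenable cones · Copositive cone

**Mathematics Subject Classification** 90C25 · 90C29 · 90C46 · 90C22

## 1 Introduction

A convex program that satisfies no constraint qualification may have no Lagrange multiplier, but its solutions can still be characterized by sequences of multipliers [11,23]. Sisarat, Wangkeeree and Tanaka [22] obtained such a characterization for approximate weak Pareto optimal solutions of convex problems with set-valued maps. They also showed that one multiplier replaces the sequence under a set-valued form of the closed cone constraint qualification of [10], which is weaker than Slater's condition.

Three questions remain if these conditions are to serve as termination tests. How can the closed cone condition be recognized, and how far is it from Slater's condition? Does it control the size of the multipliers, and hence the distance from an almost feasible point to the feasible set? When it fails, how fast must sequential multipliers grow?

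A linear error bound amounts to a locally uniform bound on the multipliers [24], and in general their mere existence does not give one [3]. Positive results are known for particular cones. Li [12] proved that Abadie's condition and the error bound are equivalent for finitely many differentiable convex inequalities. Huy, Hung, Tuyen and Tuan [9] obtained a local version for smooth cones; see also [5] for one affine second-order cone constraint. For affine maps into nice cones, Pataki [18] characterized the systems that have multipliers for all objectives. Even for affine maps, however, the error bound can fail, because a nice cone need not be amenable [13,14]. To the best of our knowledge, the equivalence has not been established for nonlinear semidefinite constraints, for products of second-order or exponential cones, for copositive constraints, or for set-valued maps.

The purpose of this work is to settle the matter for all closed convex cones, assuming that the constraint is generated by a differentiable cone-convex map as in the abstract. The results are as follows.

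* For single-valued maps into a cone with the *angle gap property*, the closed cone condition is equivalent to Abadie's condition at all feasible points, to the error bound, and to Slater's condition for a reduced system with additional affine constraints (Theorem 1). If $S$ lacks the property, the equivalence fails for $S\times\mathbb R_+$, even for $C^\infty$ maps (Theorem 2).
* The property holds for amenable cones, smooth cones, cones of dimension at most three, copositive cones, and their finite products (Propositions 1 and 2). For analytic single-valued maps into amenable cones, all the conditions can be tested at one point (Corollary 2).
* For set-valued maps, the closed cone condition is equivalent to the error bound if $S$ is polyhedral (Theorem 3). The equivalence fails for $S\times\mathbb R^3_+$ whenever $S$ is not polyhedral (Theorem 4).
* In the two positive cases, multipliers for exact solutions of linear objectives yield explicitly bounded multipliers for all approximate weak Pareto optimal solutions, for convex objective maps with finite marginal functions (Theorem 5).
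* Suppose the derivative is locally Lipschitz, and either $S$ is polyhedral or the map is single-valued and $S$ is a hyperbolicity cone. If the closed cone condition fails, then for some linear objective all sequential multipliers grow at least like the reciprocal of the error (Theorem 6).

The proofs use the minimal face of Borwein and Wolkowicz [4], Robinson's convex combination argument [19], and the constancy of gradients on solution sets observed by Mangasarian [16].

The paper is organized as follows. Section 2 fixes the setting and gives two general lemmas. Section 3 introduces the angle gap property. Section 4 contains the equivalence theorems and their converses. Section 5 applies them to approximate weak Pareto optimal solutions, and Section 6 concludes.

## 2 Preliminaries

All spaces are Euclidean. For a nonempty convex set $A$, we write $\operatorname{ri}A$, $\operatorname{aff}A$, $\sigma_A$ and $d(\cdot,A)$ for its relative interior, affine hull, support function and distance function. Its tangent and normal cones at $x$ are $T_A(x)$ and $N_A(x)$. The conjugate and the $\epsilon$-subdifferential of a function $f$ are $f^*$ and $\partial_\epsilon f$.

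Throughout, $S\subseteq\mathbb R^m$ is a closed convex cone, not necessarily pointed or solid, and $S^+$ is its dual cone. Recall that
$$d(z,-S)=\max\{\langle\mu,z\rangle:\mu\in S^+,\ \|\mu\|\le1\}. \tag{1}$$
Let $U\subseteq\mathbb R^k$ be a nonempty polytope. Let $g:\mathbb R^n\times\mathbb R^k\to\mathbb R^m$ be differentiable and *$S$-convex*, which means that $\langle\mu,g\rangle$ is convex for every $\mu\in S^+$. Put
$$G(x):=\{g(x,u):u\in U\},\qquad A:=\{x\in\mathbb R^n:G(x)\cap-S\ne\emptyset\}.$$
We always assume that the closed convex set $A$ is nonempty. The single-valued case is $k=0$. The marginal functions and the residual are
$$\varphi_\mu(x):=\min_{u\in U}\langle\mu,g(x,u)\rangle\quad(\mu\in S^+),\qquad \rho(x):=\min_{u\in U}d(g(x,u),-S).$$
They are finite and convex, and $\varphi_\mu\le\|\mu\|\rho$.

We say that $\mu\in S^+$ *certifies* $(v,\alpha)\in\mathbb R^n\times\mathbb R$ if
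$$\langle v,x\rangle-\alpha\le\varphi_\mu(x)\quad\text{for all }x\in\mathbb R^n.$$
The certified pairs form the cone $\Sigma:=\bigcup_{\mu\in S^+}\operatorname{epi}\varphi_\mu^*$. Since $G$ is $S$-convex and compact-valued with continuous marginal functions, [22, Lemma 3] gives $\operatorname{cl}\Sigma=\operatorname{epi}\sigma_A$.

For $\bar x\in A$ and $v\in N_A(\bar x)$, a *multiplier for $v$ at $\bar x$* is a vector $\mu$ that certifies $(v,\langle v,\bar x\rangle)$. Equivalently, $\varphi_\mu(\bar x)=0$ and $v\in\partial\varphi_\mu(\bar x)$. We compare the following conditions.

**(BCQ)** For every $\bar x\in A$, every $v\in N_A(\bar x)$ has a multiplier at $\bar x$.

**(CCCQ)** The cone $\Sigma$ is closed, that is, $\Sigma=\operatorname{epi}\sigma_A$.

**(EB)** On each bounded subset of $\mathbb R^n$ one has $d(\cdot,A)\le\kappa\rho$ for some $\kappa$.

**(UB)** There is $\kappa$ such that every $(v,\alpha)\in\operatorname{epi}\sigma_A$ is certified by some $\mu$ with $\|\mu\|\le\kappa(\|v\|+|\alpha|)$.

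**Remark 1** Condition (CCCQ) is the closed cone constraint qualification of [22] with geometric constraint set $C=\mathbb R^n$. A polyhedron $C$ is included by appending its inequalities to $g$. This multiplies $S$ by an orthant and replaces $\Sigma$ by $\Sigma+\operatorname{epi}\sigma_C$.

**Lemma 1** *One has* (UB)$\Rightarrow$(CCCQ)$\Rightarrow$(BCQ) *and* (UB)$\Rightarrow$(EB)$\Rightarrow$(BCQ). *Moreover, if $d(\cdot,A)\le\kappa\rho$ near $\bar x\in A$, then every $v\in N_A(\bar x)$ has a multiplier at $\bar x$ of norm at most $\kappa\|v\|$.*

*Proof* The first chain is immediate. Assume (UB), let $x\notin A$, and let $\bar x$ be its projection onto $A$. Apply (UB) to $v:=(x-\bar x)/\|x-\bar x\|$ and $\alpha:=\langle v,\bar x\rangle$. This gives
$$d(x,A)\le\varphi_\mu(x)\le\kappa(1+\|\bar x\|)\rho(x),$$
and (EB) follows.

For the last assertion, take a small closed ball $B$ about $\bar x$. On $B\times U$ we have
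$$\langle v,x-\bar x\rangle\le\|v\|d(x,A)\le\kappa\|v\|\,d(g(x,u),-S).$$
By (1) and the minimax theorem [21], there is $\mu\in S^+$ with $\|\mu\|\le\kappa\|v\|$ such that the convex function $\varphi_\mu-\langle v,\cdot-\bar x\rangle$ is nonnegative on $B$. Since $\varphi_\mu(\bar x)\le0$, this function has a local minimum equal to zero at $\bar x$. It is therefore nonnegative everywhere. □

The next condition says that $A$ can be described by affine consequences of the system together with a strictly feasible family of its scalarizations. We write $w=(x,u)$.

**(RS)** (*Reduced Slater condition*.) There exist $w_0\in\mathbb R^n\times U$, finitely many affine functions $\ell_i\le\langle\mu_i,g\rangle$ with $\mu_i\in S^+$, and a bounded, possibly empty, set $M\subseteq S^+$ such that

* $\ell_i(w_0)\le0$ for all $i$, and $\langle\mu,g(w_0)\rangle\le-1$ for all $\mu\in M$;
* if $(x,u)\in\mathbb R^n\times U$ satisfies $\ell_i(x,u)\le0$ for all $i$ and $\langle\mu,g(x,u)\rangle\le0$ for all $\mu\in M$, then $x\in A$.

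**Lemma 2** (RS) *implies* (UB).

*Proof* Put
$$\Pi:=\{w\in\mathbb R^n\times U:\ell_i(w)\le0\ \text{for all }i\},\qquad q:=\max\Big\{-1,\ \sup_{\mu\in M}\langle\mu,g\rangle\Big\}.$$
The function $q$ is finite and convex, so $q\le-1/2$ on a closed ball of some radius $\delta>0$ about $w_0=(x_0,u_0)$.

Let $w=(x,u)\in\mathbb R^n\times U$ and suppose that $r:=d(g(w),-S)>0$. By Hoffman's error bound for the polyhedron $\Pi$ [8] and the boundedness of $M$, there is $c>0$, independent of $w$, such that $q(w)\le cr$ and $\|w'-w\|\le cr$ for some $w'=(x',u')\in\Pi$. Set $c':=\max\{2c,c/\delta\}$, $s:=c'r$, and
$$w'':=\frac{w'+sw_0}{1+s}=\frac{w+s\tilde w}{1+s},\qquad\text{where }\tilde w:=w_0+\frac{w'-w}{s}.$$
The first expression shows that $w''\in\Pi$. Since $\|\tilde w-w_0\|\le\delta$, the second gives $q(w'')\le(cr-s/2)/(1+s)\le0$. Hence $(x'+sx_0)/(1+s)\in A$.

For $(v,\alpha)\in\operatorname{epi}\sigma_A$ we deduce that
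$$\langle v,x\rangle-\alpha\le c\|v\|r+s(\alpha-\langle v,x_0\rangle)\le\kappa(\|v\|+|\alpha|)\,d(g(w),-S),$$
where $\kappa:=c+c'(1+\|x_0\|)$. The resulting inequality also holds when $r=0$, since then $x\in A$. Now use (1) and the minimax theorem on the compact convex set $\{\mu\in S^+:\|\mu\|\le\kappa(\|v\|+|\alpha|)\}$. □

## 3 The angle gap property of a convex cone

For $e\in S$, let $Q_e$ be the smallest face of $S$ containing $e$. Thus $e\in\operatorname{ri}Q_e$, and $Q_e$ consists of those $y\in S$ for which $ce-y\in S$ for some $c>0$. For $y\in Q_e$ put
$$\omega_e(y):=\max\{\langle\mu,e\rangle:\mu\in S^+\cap y^\perp,\ \|\mu\|\le1\}=d(-e,T_S(y)).$$
This number is zero exactly when every supporting hyperplane of $S$ at $y$ contains $Q_e$. Otherwise it measures the best angle at which such a hyperplane cuts $Q_e$.

**Definition 1** The cone $S$ has the *angle gap property* if, for every $e\in S$, the positive values of $\omega_e$ on $Q_e$ are bounded away from zero.

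Following [13], a face $Q$ of $S$ is *amenable* if $d(\cdot,Q)\le\kappa\,d(\cdot,S)$ on $\operatorname{span}Q$ for some $\kappa>0$, and $S$ is amenable if all its faces are. Amenable cones are facially exposed [13]. All hyperbolicity cones are amenable [15]; they include the polyhedral, second-order and semidefinite cones. We call a solid cone *smooth* if $S^+\cap y^\perp$ is a ray at every nonzero boundary point $y$.

**Proposition 1** *The following cones have the angle gap property:*

(i) *cones whose faces are each amenable or polyhedral, in particular amenable cones and all cones of dimension at most three;*

(ii) *smooth cones;*

(iii) *finite products of cones with the angle gap property.*

*Proof* Fix $e\in S$ and put $Q:=Q_e$ and $E:=\operatorname{span}Q$.

(i) The cone $S^+\cap y^\perp$ depends only on $Q_y$. So if $Q$ is polyhedral, $\omega_e$ takes finitely many values.

Suppose that $Q$ is amenable with constant $\kappa$. Choose $\delta>0$ such that $e+z\in Q$ for all $z\in E$ with $\|z\|\le\delta$. Let $y\in Q$ and $\mu\in S^+\cap y^\perp$ satisfy $\langle\mu,e\rangle>0$, and let $\nu\ne0$ be the projection of $\mu$ onto $E$. Since $\nu$ is nonnegative on $Q$, we have $\langle\nu,e\rangle\ge\delta\|\nu\|$ and
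$$-\langle\nu,z\rangle\le\|\nu\|d(z,Q)\le\kappa\|\nu\|d(z,S)\qquad(z\in E).$$
The Hahn–Banach theorem gives $\mu'$ that agrees with $\nu$ on $E$ and satisfies $-\langle\mu',\cdot\rangle\le\kappa\|\nu\|d(\cdot,S)$ everywhere. Then $\mu'\in S^+\cap y^\perp$ and $\|\mu'\|\le\kappa\|\nu\|$. Hence $\omega_e(y)\ge\delta/\kappa$.

Finally, $S$ is an amenable face of itself, and the proper faces of a cone of dimension at most three are polyhedral.

(ii) If $e$ is an interior point, then $Q=S$ and the argument for amenable faces applies. Otherwise choose a nonzero $\mu\in S^+\cap e^\perp$. It vanishes on $Q$, so it generates $S^+\cap y^\perp$ for all nonzero $y\in Q$. Thus $\omega_e$ vanishes on $Q\setminus\{0\}$.

(iii) Faces and tangent cones of a product are products. Therefore $\omega_{(e_1,e_2)}(y_1,y_2)^2=\omega_{e_1}(y_1)^2+\omega_{e_2}(y_2)^2$. □

Part (i) covers the exponential cone and the three-dimensional power cones. The copositive cone is not facially exposed [6], hence not amenable, and needs a separate argument.

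**Proposition 2** *The cone $S$ of copositive matrices of any order $r$ has the angle gap property.*

*Proof* For $y\in S$ put $Z(y):=\{z\in\mathbb R^r_+:z^\top yz=0\}$. Fix $e\in S$, and let $y\in Q_e$, so that $Z(e)\subseteq Z(y)$. Suppose that $\omega_e(y)>0$. The cone $S^+$ consists of the finite sums of matrices $zz^\top$ with $z\ge0$. Hence $Z(y)\setminus Z(e)$ is nonempty, and
$$\omega_e(y)\ge z^\top ez/\|z\|^2\qquad\text{for all }z\in Z(y)\setminus Z(e). \tag{2}$$
Choose $z\in Z(y)\setminus Z(e)$ whose support $I$ is minimal. Then $z$ is a local minimizer on $\mathbb R^I$ of the quadratic form of the principal submatrix $y_I$, so $y_I$ is positive semidefinite. Consequently, the elements of $Z(y)$ supported in $I$ are exactly the nonnegative vectors in $\ker y_I$.

*Case 1: no nonzero element of $Z(e)$ is supported in $I$.* By compactness, the right side of (2) at $z$ is bounded below by a positive number depending only on $e$ and $I$.

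*Case 2: some nonzero $a\in Z(e)$ is supported in $I$.* Take the largest $s>0$ with $b:=z-sa\ge0$. Then $b\in\ker y_I$, so $b\in Z(y)$. Its support is smaller than $I$, so $b\in Z(e)$. Thus there exist two elements of $Z(e)$, supported in $I$, whose sum is not in $Z(e)$.

Fix one such sum $z_I$, depending only on $e$ and $I$. Both summands belong to $Z(y)$ and hence to $\ker y_I$. So $z_I\in Z(y)\setminus Z(e)$, and (2) gives $\omega_e(y)\ge z_I^\top ez_I/\|z_I\|^2>0$.

There are finitely many sets $I$, and the proof is complete. □

**Example 1** Let $S\subseteq\mathbb R^5$ be the cone of polynomials in $\xi$ of degree at most four that are nonnegative on $\mathbb R$. Its dual is generated by the evaluations $m_t:=(1,t,t^2,t^3,t^4)$ and the functional giving the coefficient of $\xi^4$. Take $e:=\xi^2+\xi^4$ and $y_t:=\xi^2(\xi-t)^2$ with $0<t\le1$. Then $2e-y_t\in S$, so $y_t\in Q_e$. The cone $S^+\cap y_t^\perp$ is generated by $m_0$ and $m_t$. For $a,b\ge0$,
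$$\langle am_0+bm_t,e\rangle=b(t^2+t^4),\qquad\|am_0+bm_t\|\ge a+b.$$
Hence $0<\omega_e(y_t)\le2t^2$, and $S$ does not have the angle gap property.

## 4 The closed cone constraint qualification and error bounds

We begin with the single-valued case $k=0$. Let $V$ be the subspace parallel to $\operatorname{aff}A$. For $x\in A$ put
$$H(x):=\{\nabla g(x)^\top\mu:\mu\in S^+\cap g(x)^\perp\},\qquad L(x):=\{d:\nabla g(x)d\in T_{-S}(g(x))\}.$$
The linearized cone $L(x)$ is the negative polar of $H(x)$, and $H(x)\subseteq N_A(x)$. Condition (BCQ) says that $H(x)=N_A(x)$ for all $x\in A$. *Abadie's condition* at $x$ is the equality $L(x)=T_A(x)$. At a single point it does not guarantee multipliers, because $H(x)$ may fail to be closed; see [2].

**Theorem 1** *Let $k=0$ and let $S$ have the angle gap property. Then* (BCQ), (CCCQ), (EB), (UB), (RS) *and the following two statements are all equivalent.*

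(a) *Abadie's condition holds at every point of $A$.*

(b) *$L(x_0)=V$ for some $x_0\in\operatorname{ri}A$, and $V\not\subseteq L(x)$ for every $x\in A\setminus\operatorname{ri}A$.*

*Proof* Taking polars shows that (BCQ) implies (a). Statement (a) implies (b), since $T_A(x)$ equals $V$ on $\operatorname{ri}A$ and is a proper subset of $V$ at the other points of $A$. By Lemmas 1 and 2, it remains to derive (RS) from (b).

*Step 1: the affine constraints.* By polarity, $\operatorname{cl}H(x_0)=V^\perp$. A convex set that is dense in a subspace equals that subspace, so $H(x_0)=V^\perp$. Let the vectors $a_i$ run through a basis of $V^\perp$ and its negatives. Write $a_i=\nabla g(x_0)^\top\mu_i$ with $\mu_i\in S^+\cap g(x_0)^\perp$. By convexity,
$$\ell_i(x):=\langle a_i,x-x_0\rangle\le\langle\mu_i,g(x)\rangle\qquad(x\in\mathbb R^n).$$
The inequalities $\ell_i\le0$ define $\operatorname{aff}A$.

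*Step 2: the minimal face.* Put $e:=-g(x_0)$, $Q:=Q_e$ and $E:=\operatorname{span}Q$. Given $x\in A$, write $x_0=tx+(1-t)x'$ with $x'\in A$ and $0<t<1$. By $S$-convexity,
$$e=t(-g(x))+(1-t)(-g(x'))+s\qquad\text{for some }s\in S.$$
Since $Q$ is a face, $-g(x)\in Q$. Thus $g$ maps $A$ into $E$. Differentiating along segments in $A$ gives
$$\nabla g(x)V\subseteq E\qquad(x\in A). \tag{3}$$

*Step 3: the strictly feasible family.* Let $\gamma>0$ be a lower bound for the positive values of $\omega_e$ on $Q$. Let $x\in A\setminus\operatorname{ri}A$. By (b), there are $d\in V$ and $\mu\in S^+\cap g(x)^\perp$ with $\langle\mu,\nabla g(x)d\rangle>0$. By (3), $\mu$ does not vanish on $Q$. Since $\mu$ is nonnegative on $Q$ and $e\in\operatorname{ri}Q$, it follows that $\langle\mu,e\rangle>0$. Therefore $\omega_e(-g(x))\ge\gamma$, and we can choose $\mu_x\in S^+$ with
$$\langle\mu_x,g(x)\rangle=0,\qquad\langle\mu_x,g(x_0)\rangle=-1,\qquad\|\mu_x\|\le1/\gamma.$$
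Let $M$ be the set of these vectors.

If $x'\in\operatorname{aff}A\setminus A$, the open segment from $x_0$ to $x'$ contains a point $x\in A\setminus\operatorname{ri}A$. The convex function $\langle\mu_x,g\rangle$ equals $-1$ at $x_0$ and $0$ at $x$, so it is positive at $x'$. This proves (RS) with $w_0=x_0$. □

The next theorem shows that no weaker assumption on the cone will do once a scalar inequality may be added.

**Theorem 2** *Suppose that $S$ does not have the angle gap property. Then there is an $(S\times\mathbb R_+)$-convex $C^\infty$ map $(g,h):\mathbb R^2\to\mathbb R^m\times\mathbb R$ whose feasible set is the unit disc and for which* (CCCQ) *holds but* (EB) *fails.*

*Consequently, $S$ has the angle gap property if and only if* (CCCQ) *implies* (EB) *for all single-valued differentiable $(S\times\mathbb R_+)$-convex systems.*

*Proof* There are $e\in S$ and $y_j\in Q:=Q_e$ with $0<\omega_e(y_j)\to0$. Since $\omega_e$ is constant on open rays, we may assume that $\|y_j\|=1$ and $y_j\to y\in Q$. Choose $\delta>0$ such that $e+z\in Q$ whenever $z\in\operatorname{span}Q$ and $\|z\|\le\delta$.

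Choose points $x_j$, $j\ge1$, on the unit circle and pairwise disjoint closed discs centered at them. Let $\beta_j:\mathbb R^2\to[0,1]$ be smooth, supported in the $j$th disc, and equal to one on an open neighborhood $O_j$ of $x_j$. Let $\gamma_j\ge0$ be smooth and supported in $O_j$, with $\gamma_j(x_j)>0$. After passing to a subsequence of $(y_j)$ and rescaling the $\gamma_j$, we may assume that
$$\|y_j-y\|\,\|\beta_j\|_{C^{j+2}}\le2^{-j}\delta,\qquad\|\gamma_j\|_{C^{j+2}}\le2^{-j}.$$
Define the $C^\infty$ maps
$$g(x):=(\|x\|^2-1)e-y-\sum_j\beta_j(x)(y_j-y),\qquad h(x):=\|x\|^2-1-\sum_j\gamma_j(x).$$
Along any unit direction, the second derivative of $g$ has the form $2e+z$ with $z\in\operatorname{span}Q$ and $\|z\|\le\delta$, so it lies in $S$. The second derivative of $h$ is at least one. Thus $(g,h)$ is $(S\times\mathbb R_+)$-convex.

Choose $\mu_j\in S^+\cap y_j^\perp$ with $\langle\mu_j,e\rangle=1$. On $O_j$ we have
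$$g(x)=(\|x\|^2-1)e-y_j,\qquad\langle\mu_j,g(x)\rangle=\|x\|^2-1. \tag{4}$$
If $\|x\|\le1$, then $-g(x)\in Q$ and $h(x)\le0$. If $\|x\|>1$ and $h(x)\le0$, then $x$ lies in some $O_j$, and (4) shows that $g(x)\notin-S$. Hence $A$ is the unit disc.

Let $\|x\|=1$. If $x\in O_j$, then $(\mu_j,0)$ is a multiplier for $2x$ at $x$, by (4). If $x$ lies in no $O_j$, the nonnegative function $\sum_j\gamma_j$ vanishes at $x$, and so does its gradient. In that case $(0,1)$ is a multiplier for $2x$. So (BCQ) holds. Since $A$ is compact, $\sigma_A(v)$ is always attained, and (CCCQ) follows.

Finally, let $(\mu,\tau)$ be any multiplier for $2x_j$ at $x_j$. Since $h(x_j)<0$, we have $\tau=0$ and $\mu\in S^+\cap y_j^\perp$. By (4),
$$1=\langle\mu,e\rangle\le\omega_e(y_j)\|\mu\|.$$
These multipliers are unbounded as $j\to\infty$, so (EB) fails by Lemma 1. The last assertion follows from Theorem 1 and Proposition 1. □

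By Example 1, this failure occurs already for the cone of nonnegative quartics. We next give a local form of Theorem 1 and a test at a single point.

**Corollary 1** *Let $k=0$, let $S$ have the angle gap property, and let $\bar x\in A$. Then $d(\cdot,A)\le\kappa\rho$ near $\bar x$ for some $\kappa$ if and only if Abadie's condition holds at all feasible points near $\bar x$.*

*Proof* Necessity follows from Lemma 1. Conversely, suppose that Abadie's condition holds on $A\cap B$, where $B$ is the closed ball of radius $\delta$ about $\bar x$. Append the constraint $\|x-\bar x\|^2-\delta^2\le0$. This leaves $V$ unchanged, and the new system satisfies (b) of Theorem 1. Indeed, inside $B$ the tangent and linearized cones are unchanged. At a feasible point $x$ on the boundary of $B$, the vector $x-\bar x\in V$ is not in the new linearized cone. So the new system satisfies (EB). On $B$ its residual is $\rho$, and $d(\cdot,A)\le d(\cdot,A\cap B)$. □

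**Corollary 2** *Let $k=0$ and let $g$ be real analytic. Let $S$ be facially exposed and have the angle gap property; for instance, let $S$ be amenable. Then the conditions of Theorem 1 are equivalent to each of the following.*

(i) *$H(x)=N_A(x)$ at some point $x\in A$.*

(ii) *$L(x_0)=V$ at some point $x_0\in\operatorname{ri}A$.*

*Proof* Clearly (BCQ) implies (i). Assume (i), fix $x_0\in\operatorname{ri}A$, and let $\mu$ be a multiplier at $x$ for some $a\in V^\perp$. Then
$$\langle\mu,g(x')\rangle\ge\langle a,x'-x\rangle=\langle a,x'-x_0\rangle\qquad(x'\in\mathbb R^n).$$
So $\mu$ is also a multiplier for $a$ at $x_0$. Hence $H(x_0)=V^\perp$, which gives (ii).

Assume (ii), and take $e$, $Q$ and $E$ from Step 2 of the proof of Theorem 1. Since $g(A)\subseteq E$, analyticity gives $g(\operatorname{aff}A)\subseteq E$. Let $x\in A\setminus\operatorname{ri}A$. Then $-g(x)\notin\operatorname{ri}Q$, since otherwise a neighborhood of $x$ in $\operatorname{aff}A$ would be feasible. So the smallest face containing $-g(x)$ does not contain $e$. If $\mu\in S^+$ exposes this face, then $\langle\mu,g(x)\rangle=0$ and, by convexity,
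$$\langle\mu,\nabla g(x)(x-x_0)\rangle\ge\langle\mu,g(x)-g(x_0)\rangle=\langle\mu,e\rangle>0.$$
Thus $x-x_0\in V\setminus L(x)$, and (b) of Theorem 1 holds. □

**Remark 2** Apply Corollary 2 to $g(x)=-x$ on the span of a face of $S$, where (ii) is automatic. By homogeneity, (EB) is the amenability of that face. Together with Proposition 1, this shows that *a closed convex cone is amenable if and only if it is facially exposed and has the angle gap property*.

**Example 2** For the semidefinite cone, let the columns of $N$ span $\ker g(x_0)$. Test (ii) asks that every $d$ with $N^\top(\nabla g(x_0)d)N\preceq0$ belong to $V$. For affine maps this is the criterion of [18]. Consider
$$g(x):=\begin{pmatrix}x_1^2-1&x_2&0\\x_2&ax_2&0\\0&0&-x_2\end{pmatrix},\qquad a\in\{0,1\}.$$
In both cases $A=[-1,1]\times\{0\}$, and Slater's condition fails. At $x_0=0$ the test matrix is $\operatorname{diag}(ad_2,-d_2)$. So (CCCQ) and (EB) both hold for $a=1$, and both fail for $a=0$.

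We now turn to set-valued maps, for which the class of admissible cones is much smaller.

**Theorem 3** *Let $S$ be polyhedral and let $k$ be arbitrary. Then* (BCQ), (CCCQ), (EB), (UB) *and* (RS) *are equivalent.*

*Proof* It suffices to derive (RS) from (BCQ). Let $s_1,\dots,s_r$ generate $S^+$, and put
$$g_i:=\langle s_i,g\rangle,\qquad W:=\{w\in\mathbb R^n\times U:g_i(w)\le0\text{ for all }i\}.$$
Fix $w_0\in\operatorname{ri}W$, and let $I$ be the set of indices $i$ for which $g_i$ vanishes on $W$. By convexity, $g_i(w_0)<0$ for $i\notin I$. Put $M:=\{s_i/|g_i(w_0)|:i\notin I\}$.

For $i\in I$, put $\ell_i(w):=\langle\nabla g_i(w_0),w-w_0\rangle\le g_i(w)$. The affine function $\ell_i$ is nonpositive on $W$ and vanishes at $w_0\in\operatorname{ri}W$, so it vanishes on $W$. Hence every point of $W$ minimizes $g_i-\ell_i$, and
$$\ell_i(w)=\langle\nabla g_i(\bar w),w-\bar w\rangle\qquad\text{for all }\bar w\in W,\ i\in I. \tag{5}$$

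Let $w=(x,u)\in\mathbb R^n\times U$ satisfy $\ell_i(w)\le0$ for $i\in I$ and $g_i(w)\le0$ for $i\notin I$. Let $\bar x$ be the projection of $x$ onto $A$, and choose $\bar w=(\bar x,\bar u)\in W$. By (BCQ), the vector $v:=x-\bar x$ has a multiplier $\sum_i\tau_is_i$ at $\bar x$, with $\tau_i\ge0$. The function
$$(x',u')\mapsto\sum_i\tau_ig_i(x',u')-\langle v,x'-\bar x\rangle$$
is nonnegative on $\mathbb R^n\times U$ and nonpositive at $\bar w$. So $\tau_ig_i(\bar w)=0$ for all $i$, and $\bar w$ is a minimizer. Differentiating in the direction $w-\bar w$ gives
$$\|v\|^2\le\sum_i\tau_i\langle\nabla g_i(\bar w),w-\bar w\rangle.$$
The terms with $i\in I$ are nonpositive by (5). Each other term is at most $\tau_i(g_i(w)-g_i(\bar w))\le0$. Therefore $x=\bar x\in A$, and (RS) holds. □

For the converse we use Mirkil's theorem [17]: a finite-dimensional closed convex cone is polyhedral if all its linear images in $\mathbb R^2$ are closed.

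**Theorem 4** *Suppose that $S$ is not polyhedral. Then there is an $(S\times\mathbb R^3_+)$-convex polynomial map $g$ of degree two, with $n=k=2$ and $U=[-1,1]^2$, for which* (CCCQ) *holds but* (EB) *fails.*

*Consequently, $S$ is polyhedral if and only if* (CCCQ) *implies* (EB) *for all set-valued systems of Section 2 with the cone $S\times\mathbb R^3_+$.*

*Proof* Since $S^+$ is not polyhedral, there is a linear map $\Lambda:\mathbb R^2\to\mathbb R^m$ such that the convex cone $P:=\Lambda^\top S^+$ is not closed. Such a planar cone has nonempty interior. After a linear change of variables we may assume that
$$(1,0)\in\operatorname{cl}P\setminus P,\qquad(0,-1)\in\operatorname{int}P.$$
Then $(1,-2t)\in P$ for all $t>0$. Write $u=(r,s)$ and define
$$g(x,u):=\big(\Lambda u,\ (x_1+s)^2-x_2-r,\ -x_1,\ -x_2\big).$$
If $\Lambda u\in-S$, then $u$ has nonpositive inner product with every element of $\operatorname{cl}P$, so $r\le0\le s$. Since $u=0$ is allowed, it follows that
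$$A=\{x:x_1\ge0,\ x_2\ge x_1^2\}.$$

At feasible points with $x_1=0$, the last two constraints provide multipliers for all normals. At $\bar x=(t,t^2)$ with $t>0$, the normal cone is generated by $v_t:=(2t,-1)$. Choose $\mu_t\in S^+$ with $\Lambda^\top\mu_t=(1,-2t)$. Then
$$\langle(\mu_t,1,0,0),g(x,u)\rangle=(x_1+s)^2-2ts-x_2\ge2tx_1-x_2-t^2=\langle v_t,x-\bar x\rangle.$$
So (BCQ) holds. Every finite value of $\sigma_A$ is attained, and (CCCQ) follows.

Let $(\mu,\tau_1,\tau_2,\tau_3)$ be any multiplier for $v_t$ at $\bar x$. The function
$$\langle(\mu,\tau_1,\tau_2,\tau_3),g(x,u)\rangle-\langle v_t,x-\bar x\rangle$$
is nonnegative on $\mathbb R^2\times U$ and equals $-\tau_2t-\tau_3t^2$ at the interior point $(\bar x,0)$. Hence $\tau_2=\tau_3=0$, and its gradient vanishes there. This gives $\tau_1=1$ and $\Lambda^\top\mu=(1,-2t)$.

If (EB) held, Lemma 1 would allow these vectors $\mu$ to be chosen bounded as $t\downarrow0$. A cluster point would then give $(1,0)\in P$, a contradiction. The last assertion follows from Theorem 3. □

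**Remark 3** Differentiability cannot be dropped from Theorems 1 and 3, even for $S=\mathbb R_+$. Let $\rho$ be the residual of a system from Theorem 4. Since $\varphi_\mu\le\|\mu\|\rho$, the single convex inequality $\rho(x)\le0$ satisfies (CCCQ), and it does not satisfy (EB).

**Remark 4** Theorem 1 also applies to maps $G(x)=g(x)+B$, where $g$ is single-valued, differentiable and $S$-convex, and $B$ is compact and convex. Let $\widehat S$ be the closed convex cone generated by $(B+S)\times\{1\}$. Its dual consists of the pairs $(\mu,\tau)$ with $\mu\in S^+$ and $\tau+\min_{b\in B}\langle\mu,b\rangle\ge0$. So the system $(g(x),-1)\in-\widehat S$ has the same feasible set and the same certified pairs as $G$. Thus (BCQ) implies (UB) for $G$ whenever $\widehat S$ has the angle gap property. This is always so when $m\le2$, as in Examples 1 and 2 of [22].

## 5 Lagrange multiplier conditions for θ-weak Pareto optimal solutions

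Let $K\subseteq\mathbb R^p$ be a pointed closed convex cone with nonempty interior. Let $F:\mathbb R^n\rightrightarrows\mathbb R^p$ be $K$-convex, that is, let $\operatorname{gph}F+(\{0\}\times K)$ be convex. Assume that the marginal functions
$$\varphi_{\lambda\circ F}(x):=\inf\{\langle\lambda,y\rangle:y\in F(x)\}\qquad(\lambda\in K^+)$$
are finite on $\mathbb R^n$. Consider the problem
$$\min{}_K\ F(x)\quad\text{subject to}\quad x\in A. \tag{P}$$
For $\theta\in K$, a pair $(\bar x,\bar y)$ with $\bar x\in A$ and $\bar y\in F(\bar x)$ is a *$\theta$-weak Pareto optimal solution* of (P) if $(F(A)-\bar y+\theta)\cap-\operatorname{int}K=\emptyset$. By the scalarization theorem [20, Theorem 2.1], this holds if and only if, for some $\lambda\in K^+\setminus\{0\}$,
$$\varphi_{\lambda\circ F}(x)\ge\langle\lambda,\bar y-\theta\rangle\qquad\text{for all }x\in A. \tag{6}$$

The following theorem gives the multiplier rule of [22, Theorem 3], with a bound on the multiplier. Its hypothesis (BCQ) concerns only exact solutions of scalar linear objectives.

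**Theorem 5** *Suppose that either $k=0$ and $S$ has the angle gap property, or $S$ is polyhedral. Assume* (BCQ). *Then there is $\kappa$, depending only on the constraint system, with the following property.*

*For all $K$, $F$ and $\theta$ as above, a pair $(\bar x,\bar y)$ with $\bar x\in A$ and $\bar y\in F(\bar x)$ is a $\theta$-weak Pareto optimal solution of* (P) *if and only if there exist $\lambda\in K^+\setminus\{0\}$, $\mu\in S^+$ and $\epsilon,\eta\ge0$ such that*
$$0\in\partial_\epsilon\varphi_{\lambda\circ F}(\bar x)+\partial_\eta\varphi_\mu(\bar x), \tag{7}$$
$$\epsilon+\eta-\varphi_\mu(\bar x)+\langle\lambda,\bar y\rangle-\varphi_{\lambda\circ F}(\bar x)=\langle\lambda,\theta\rangle, \tag{8}$$
$$\|\mu\|\le\kappa(2+\|\bar x\|)\Big(\max_{\|x-\bar x\|\le1}\varphi_{\lambda\circ F}(x)-\langle\lambda,\bar y-\theta\rangle\Big). \tag{9}$$

*Proof* If (7) and (8) hold, add the two subgradient inequalities and use $\varphi_\mu\le0$ on $A$. This gives (6).

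Conversely, assume (6). Put $f:=\varphi_{\lambda\circ F}$ and $\gamma:=\langle\lambda,\bar y-\theta\rangle$, and let $\Delta$ be the last factor in (9). Separate the strict epigraph of the finite convex function $f$ from $A\times(-\infty,\gamma]$. We obtain $(v,\alpha)\in\operatorname{epi}\sigma_A$ with
$$\gamma+\alpha-\langle v,x\rangle\le f(x)\qquad(x\in\mathbb R^n).$$
Maximizing over the unit ball about $\bar x$ gives $\|v\|+(\alpha-\langle v,\bar x\rangle)\le\Delta$, and both terms on the left are nonnegative. Hence $\|v\|+|\alpha|\le(2+\|\bar x\|)\Delta$.

By Theorem 1 or Theorem 3, (UB) holds. So $(v,\alpha)$ is certified by some $\mu$ satisfying (9). Put
$$\epsilon:=f(\bar x)-\gamma-\alpha+\langle v,\bar x\rangle\ge0,\qquad\eta:=\varphi_\mu(\bar x)+\alpha-\langle v,\bar x\rangle\ge0.$$
Then $-v\in\partial_\epsilon f(\bar x)$ and $v\in\partial_\eta\varphi_\mu(\bar x)$. Moreover, $\epsilon+\eta-\varphi_\mu(\bar x)=f(\bar x)-\gamma$, which is (8). □

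Without (CCCQ), conditions (7) and (8) hold in general only in the limit along a sequence of multipliers [22, Theorem 2]. The last theorem shows that, for sufficiently regular data, such sequences cannot always diverge slowly.

Recall that a hyperbolicity cone has the form $S=\{y:\lambda_{\min}(y)\ge0\}$. Here $\lambda_{\min}(y)$ is the least root of $s\mapsto\chi(y-s\bar e)$, where $\chi$ is a homogeneous polynomial with $\chi(\bar e)>0$ for which these roots are always real. The function $\lambda_{\min}$ is concave [7].

**Theorem 6** *Let $\nabla g$ be locally Lipschitz. Suppose that either $k=0$ and $S$ is a hyperbolicity cone, or $S$ is polyhedral. If* (CCCQ) *fails, then there are $\bar x\in A$, $v\in N_A(\bar x)$ and $c>0$ with the following properties.*

(i) *Let $\mu\in S^+$, $\eta\ge0$ and $v'\in\partial_\eta\varphi_\mu(\bar x)$, and put $\delta:=\|v'-v\|+\eta-\varphi_\mu(\bar x)$. If $\delta\le c$, then $\delta\|\mu\|\ge c$.*

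(ii) *No estimate $d(\cdot,A)\le\kappa\rho^\beta$ with $\beta>1/2$ holds near $\bar x$.*

*Proof* We first find $\bar x\in A$, $v\in N_A(\bar x)$ and a direction $d$ such that
$$\langle v,d\rangle>0,\qquad\rho(\bar x+td)=O(t^2)\quad\text{as }t\downarrow0. \tag{10}$$

Suppose that $k=0$ and $S$ is a hyperbolicity cone. Then $S$ is amenable [15], so Theorem 1 gives $\bar x\in A$ and $d\in L(\bar x)\setminus T_A(\bar x)$. Choose $v\in N_A(\bar x)$ with $\langle v,d\rangle>0$. With $y:=-g(\bar x)\in S$ and $z:=-\nabla g(\bar x)d\in T_S(y)$, we have
$$-g(\bar x+td)=y+tz+O(t^2).$$
The roots of a real-rooted monic polynomial whose coefficients depend analytically on one real parameter can be chosen analytic [1, Theorem 5.1]. Hence, for some $a\in\mathbb R$,
$$\lambda_{\min}(y+tz)=\lambda_{\min}(y)+at+O(t^2)\qquad(t\downarrow0).$$
Since $d(y+tz,S)=o(t)$ and $\lambda_{\min}$ is locally Lipschitz, either $\lambda_{\min}(y)>0$ or $a\ge0$. In both cases $y+tz+c_0t^2\bar e\in S$ for some $c_0$ and all small $t>0$. This proves (10).

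Suppose instead that $S$ is polyhedral, and use the functions $g_i$ and the set $W$ from the proof of Theorem 3. By that theorem, some $v\in N_A(\bar x)$ has no multiplier at some $\bar x\in A$. Choose $\bar w=(\bar x,\bar u)\in W$. Consider the pairs $(d,d')$ with $d'\in T_U(\bar u)$ and
$$\langle\nabla g_i(\bar w),(d,d')\rangle\le0\qquad\text{whenever }g_i(\bar w)=0.$$
If all of them satisfied $\langle v,d\rangle\le0$, Farkas' lemma and convexity would give a multiplier for $v$. So one of them has $\langle v,d\rangle>0$. For small $t>0$ we have $\bar u+td'\in U$ and $g_i(\bar w+t(d,d'))\le O(t^2)$ for all $i$. Hoffman's bound for $-S$ now gives (10).

Normalize so that $\|d\|=1$ and $\langle v,d\rangle=1$. Choose $c_1,t_0>0$ such that $\rho(\bar x+td)\le c_1t^2$ for $0<t\le t_0$. Since $d(\bar x+td,A)\ge t/\|v\|$, assertion (ii) follows.

In the situation of (i), for $0<t\le t_0$,
$$c_1\|\mu\|t^2\ge\varphi_\mu(\bar x+td)\ge\varphi_\mu(\bar x)+t\langle v',d\rangle-\eta\ge t(1-\delta)-\delta.$$
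Letting $t\downarrow0$ shows that $\delta>0$. If $\delta\le\min\{1/2,t_0/4\}$, the choice $t=4\delta$ gives $16c_1\|\mu\|\delta\ge1$. So (i) holds with $c:=\min\{1/2,\,t_0/4,\,1/(16c_1)\}$. □

For the scalar objective $F(x):=\{-\langle v,x\rangle\}$, the point $\bar x$ in Theorem 6 is an exact solution. With $\lambda=1$ and $\theta=0$, the number $\delta$ is at most the total error in the sequential conditions of [22, Theorem 2]. So every sequence of multipliers for this solution grows at least like the reciprocal of its error. Moreover, for the systems of Theorem 6, Hölder error bounds with exponents above $1/2$ near all feasible points already imply (EB).

**Example 3** Let $S=\mathbb R_+$, $\bar x=0$ and $v=1$. For $g(x)=x^2$ and $\mu>0$, one has $1\in\partial_\eta\varphi_\mu(0)$ exactly when $\eta\ge1/(4\mu)$. So the order in Theorem 6 is attained. For $g(x)=|x|^{3/2}$, the corresponding condition is $\eta\ge4/(27\mu^2)$. So the Lipschitz assumption on $\nabla g$ cannot be omitted.

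## 6 Conclusions

For differentiable convex conic systems in finite dimensions, we have determined the cones for which the closed cone constraint qualification always yields a linear error bound, allowing one added scalar inequality in the single-valued case and three in the set-valued case. They are the cones with the angle gap property in the first case and the polyhedral cones in the second. For these systems the qualification is equivalent to a reduced Slater condition, and it gives explicit bounds on the multipliers of approximate weak Pareto optimal solutions. Under the additional assumptions of Theorem 6, its failure forces the sequential multipliers of some linear objective to grow at least like the reciprocal of the error. We have not decided whether the completely positive cones of order at least five have the angle gap property.
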